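# Universality of Statistical Multiscale Denoising and Exponential Lower Bounds for the ADMM/Douglas–Rachford Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study anisotropic total variation denoising of an image with $n$ pixels under multiresolution constraints on all squares of side at most $r$. The problem is piecewise linear, so the alternating directions method of multipliers (ADMM) converges linearly. We prove that for every fixed $r\ge2$ the model is universal for linear programming: up to translation, every rational polytope in the unit cube is a coordinate projection of the set of reconstructions of a single image. For $r=2$ an 8-bit image suffices. Computing a reconstruction to a quarter of a gray level is P-hard. Started at the data, ADMM needs $2^{\Theta(n)}$ iterations in the worst case to come within two gray levels of the solution set, whereas $O(n^2)$ suffice for $r=1$. Its local rate can be $1-2^{-\Omega(n)}$ for every penalty parameter. A superpolynomial lower bound persists with probability tending to one under the Gaussian noise model that motivates the constraints. Finally, for $r=2$ the proximal step of the constraints is itself as hard as linear programming.

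**2020 Mathematics Subject Classification:** Primary 90C25, 90C60, 94A08; Secondary 52B12, 62G08, 65K05.

**Keywords:** ADMM, Douglas–Rachford, error bounds, linear programming, metric subregularity, statistical multiscale analysis, total variation, universality.

## 1. Introduction.

Linear convergence of ADMM and the Douglas–Rachford algorithm without strong convexity is well understood qualitatively. For piecewise linear-quadratic problems it holds locally [2] and globally [22]; see [18, 6] for partly smooth and conic problems. Much less is known about the constants. For related first-order methods they are polynomial on totally unimodular programs [13], random programs [21] and randomly perturbed matrix games [1]. They degenerate on families of conic programs with nearly singular data [16].

Aspelmeier, Charitha and Luke [2] had a specific reason to want these constants. The multiresolution estimators of Frick, Marnitz and Munk [10, 11] come with statistical guarantees for the exact solution of a convex program. The question raised in [2] is how close an algorithm can get to that solution, as distinct from the optimal value. There are grounds for optimism, since the constraints form a fixed, local, translation invariant $0/1$ pattern and the data are noisy. Moreover, total variation with a pixelwise data term is a network flow problem [14, 4].

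We show that the situation changes completely as soon as a second scale is present. Every linear program can then be written into the data (Theorem 2.4). ADMM is exponentially slow, both locally and from its usual starting point (Theorems 3.2 and 3.3), and noise does not restore a polynomial bound (Theorem 4.2). The microscopy experiment of [2] uses windows of side one and two with a quadratic regularizer. For these windows the proximal step alone is as hard as linear programming (Theorem 4.1).

The closest earlier results are the universality theorems for two-commodity flows [15], three-way transportation polytopes [5] and the local marginal polytope [20], and the hardness of structured linear systems, including some arising from total variation on graphs [17]. Those reductions choose a graph, margins or costs. Here the objective, the windows and the threshold are fixed, and the data merely translate one centrally symmetric polytope. Our first step, reduction to equations $x=x'+x''$, follows this literature. The embedding into images and its consequences are, to our knowledge, new.

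### 1.1 Notation and definitions

An image is a function on the $N\times N$ grid, and $n=N^2$. The pixel $(i,j)$ lies in row $i$, counted downwards, and column $j$. Edges join horizontal and vertical neighbors, and
$$\operatorname{TV}(u):=\sum_{\text{edges }pp'}|u_p-u_{p'}|.$$
Norms and distances are Euclidean unless indicated otherwise. A *window* is a square $W$ of pixels of side $s\le r$. Given data $y$, put
$$f_W(v):=\frac1s\Big|\sum_{p\in W}(v_p-y_p)\Big|.$$
This scaling gives all window sums the same variance under white noise. The denoising problem is
$$\text{minimize }J(u)\quad\text{subject to}\quad f_W(u)\le q\ \text{ for all windows }W. \tag{$\mathcal P$}$$
Except in Section 4.1 we take $J=\operatorname{TV}$, and $S(y)$ denotes the solution set. The number $r$ is fixed, and implied constants may depend on it.

Following [2], the constraints are represented by
$$H(v):=\rho\max\{0,\ \max_W f_W(v)-q\}.$$
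For $\rho=\infty$ this means the indicator function of the feasible set.

**Lemma 1.1 (exact penalization).** *Let $\rho\ge4n$. Then $\operatorname{argmin}(\operatorname{TV}+H)=S(y)$. If $b$ is normal to the feasible set at $u$ and $\|b\|_1\le4n$, then $b\in\partial H(u)$.*

*Proof.* Suppose $\max_Wf_W(v)=q+\theta$ with $\theta>0$. Then $\tilde v:=y+\frac q{q+\theta}(v-y)$ is feasible and $\|v-\tilde v\|_\infty\le\theta$. Hence $\operatorname{TV}(\tilde v)\le\operatorname{TV}(v)+4N(N-1)\theta<\operatorname{TV}(v)+H(v)$. Also $\langle b,v-u\rangle\le\langle b,v-\tilde v\rangle\le H(v)$. ∎

Note that every subgradient $g$ of $\operatorname{TV}$ satisfies $\|g\|_\infty\le4$ and $\|g\|_1\le4N(N-1)\le4n-1$.

### 1.2 Preparatory abstract results

We consider polytopes
$$P=\{z\in[0,1]^m\mid Bz=\beta\} \tag{1.1}$$
with $m\ge2$, at most $m$ equations, and integer coefficients of modulus less than $2^\ell$, $\ell\ge1$. Adding scaled slack variables shows that every rational polytope in a unit cube is a coordinate projection of such a set.

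**Definition 1.2 (networks).** A *network* is a system of linear constraints, each involving at most three variables, together with a drawing in a square grid. Variables are drawn as pairwise disjoint trees and constraints as grid points off these trees. Each occurrence of a variable in a constraint is drawn as a separate grid edge between the two. The *side* of the network is the side of the grid.

After refining the grid by a constant factor, we may replace each constraint by a fixed planar system whose terminals lie on its outer face. We may also separate features by any fixed distance, and let the trees reach a constraint from prescribed directions in the same cyclic order.

**Proposition 1.3 (adder networks).** *Given (1.1), there is a network of side $O(m(\ell+\log m))$, with constraints $x=x'+x''$ and variables including $z_0,\dots,z_m$, whose nonnegative solutions with $z_0=1$ project onto $P$. In these solutions every variable is at most $3$.*

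*Proof.* Replace $\beta$ by $z_0\beta$ and add slack variables with $z_j+\bar z_j=z_0$. This gives a homogeneous system in $2m+1$ nonnegative variables $\zeta_j\le z_0$. Let $K=\ell+\lceil\log_2(2m+1)\rceil$ and $\zeta_{j,0}=\zeta_j$. The equations
$$\zeta_{j,k}=\zeta'_{j,k},\qquad \zeta_{j,k-1}=\zeta_{j,k}+\zeta'_{j,k}\qquad(1\le k\le K)$$
force $\zeta_{j,k}=2^{-k}\zeta_j$. Divide the original equations by $2^K$ and expand their coefficients in binary. We obtain $O(mK)$ equations in $O(mK)$ variables with coefficients $0,\pm1$. When $z_0=1$, all partial sums of each equation lie in $[-1,1]$.

Draw a column for each variable and a row for each equation. Extend the tree of $z_0$ along the left, top and right borders. A row starts in the left border with value $z_0$, adds or subtracts a branch of each column with a nonzero coefficient, and ends in the right border. It thus imposes its equation and carries values in $[0,2]$.

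Remove each crossing by the standard device (see, for example, [7])
$$\sigma=x_{\rm left}+x_{\rm top},\qquad \sigma=x_{\rm top}+x_{\rm right},\qquad \sigma=x_{\rm right}+x_{\rm bottom}.$$
This system is planar, forces opposite terminals to agree, and has $\sigma\le3$. ∎

**Definition 1.4 (elementary networks).** A network is *elementary* if each variable has a *level* in $\{0,1,2,3\}$ and each constraint is of one of the following kinds:

- a *bound* $x\le\alpha$ or $x\ge\alpha$, where $|\alpha|\le1/4$;
- a *link* $x+x'\le0$ or $x+x'\ge0$ between variables of different levels;
- a *junction* $2a+t+c\ge0$, where $a,t,c$ have levels $1,2,3$.

**Proposition 1.5.** *Given (1.1) and $0<\gamma\le1/4$, there is an elementary network of side $O(m(\ell+\log m))$ whose solutions project, on $m$ variables of level $0$, onto $\gamma P$. Its bounds have $\alpha\in\{0,\gamma\}$, and every solution satisfies $\|x\|_\infty\le3\gamma$.*

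*Proof.* Take the network of Proposition 1.3 and impose nonnegativity and $z_0=\gamma$ by bounds. Replace each equation $x=x'+x''$ by the following system, with new variables $g,h,o$:
$$2x'-x+g\ge0,\quad -2x''+x+g\ge0,\quad -2h+x''-x'\ge0,\quad 2h-g+o\ge0,\quad o\le0 .$$
The first four left-hand sides, with weights $1,1,2,2$, sum to $2o$. Hence all five inequalities are equalities, which says that $x=x'+x''$, $g=2h=x''-x'$ and $o=0$. The system is planar: $x,x',x''$ and the first three inequalities form a hexagon, and the rest is a tree inside it.

Give all variables so far level $0$. Each three-term inequality is a junction on three new variables, which must equal the old ones up to sign. Two parallel links impose $\tilde x=-x$. Two such pairs in series, through a variable of a third level, impose $\tilde x=x$. ∎

## 2. Universality of Multiscale Total Variation Denoising

Throughout this section $r\ge2$ and $\kappa:=r^{-2}$. We first take $q=4$, so that a window of side $s$ permits residual sums of modulus $4s$. The idea is that total variation keeps certain regions flat at no cost, while selected windows impose inequalities between their heights.

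### 2.1 From networks to images

Group the pixels into *cells* $\{2i,2i+1\}\times\{2j,2j+1\}$. Refine the drawing of an elementary network so that bends, branch points and constraints are more than $r+10$ steps apart. Parts that do not meet should keep this distance from each other and from the border.

Replace each grid point of the drawing by a cell. Each variable becomes a tree of strips two pixels wide, called its *terrace*. We also allow a large rectangle of cells to be attached, at the middle of one side, to the end of a strip. Its *interior* $Q$ consists of its pixels at distance more than $r$ from its complement.

The remaining pixels form the *background*. A background pixel is *high* if $i+j$ is even and *low* otherwise. Define a reference image $u^\circ$ and a residual $w$ by
$$(u^\circ_p,w_p)=\begin{cases}(4,-4)&p\text{ high},\\(-1,4)&p\text{ low},\\(\text{level of the variable},\,0)&p\text{ in a terrace}.\end{cases}$$
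To *flip* a low pixel is to make it high with $(u^\circ_p,w_p)=(5,-4)$. To flip a high pixel is to make it low with $(u^\circ_p,w_p)=(-2,4)$.

We now modify the pattern at each constraint and *mark* one window there. Coordinates are relative to the cell $\{0,1\}^2$ of the constraint. Stars denote flipped pixels and bold entries the marked window.

**Bound.** Mark one pixel in a straight part of the strip. Put $w=4-\alpha$ there for $x\le\alpha$, and $w=-4-\alpha$ for $x\ge\alpha$.

**Link.** The strip is horizontal. Columns $j\le0$ belong to the variable of higher level, and columns $j\ge1$ to the other. For $x+x'\le0$, the values of $w$ in rows $-1,\dots,2$ and columns $-2,\dots,3$ are
$$\begin{array}{rrrrrr}
4&-4&-4^*&4^*&4&-4\\
0&0&\mathbf3&\mathbf{-1}&0&0\\
0&-1&\mathbf3&\mathbf3&-1&0\\
-4&4&-4&4&-4&4
\end{array}$$
For $x+x'\ge0$, reflect this array from left to right and change all signs. This leaves its background entries unchanged.

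**Junction.** In rows $0,1$, columns $j\le0$ belong to $c$ and columns $j\ge1$ to $t$. The strip of $a$ occupies columns $0,1$ of the rows $i\le-1$. The values of $w$ in rows $-2,\dots,2$ and columns $-3,\dots,2$ are
$$\begin{array}{rrrrrr}
4&-4&4&0&0&-4\\
-4&-4^*&4^*&\mathbf{-2}&\mathbf{-2}&4\\
0&1&0&\mathbf{-2}&\mathbf{-2}&0\\
0&0&2&0&0&0\\
4&-4&-4^*&-4&4&-4
\end{array}$$

**Load.** In Section 3 one further modification will supply a linear objective. At one cell of a horizontal strip, flip $(2,1)$ and put $w=1$ at the pixel $p^*:=(1,1)$. No window is marked.

The image of the network is $y^\circ:=u^\circ-w$. Its values lie in $[-6,9]$.

**Lemma 2.1 (window sums).** *Every unmarked window $W$ of side $s$ satisfies $|\sum_Ww|\le4s$. If $W$ contains a terrace pixel, then $|\sum_Ww|\le4s-1$.*

The verification is in the Appendix.

### 2.2 A dual certificate

We put arrows on some edges. An edge between background pixels points from the larger value of $u^\circ$ to the smaller. Each side of a terrace cell that faces the background has one high and one low neighbor. Draw a path from the high neighbor, through the two pixels of that side, to the low neighbor. At the load, draw this path before flipping and then reverse its last arrow.

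At a junction, replace the paths of the cell $\{0,1\}^2$, of the cell to its left and of the cell above it by the following five edge-disjoint paths:
$$\begin{aligned}
&(-1,-2)\to(0,-2)\to(0,-1)\to(-1,-1),\\
&(2,-2)\to(1,-2)\to(1,-1)\to(0,-1)\to(0,0)\to(-1,0)\to(-1,-1),\\
&(2,-1)\to(1,-1)\to(1,0)\to(0,0)\to(0,1)\to(-1,1)\to(-1,2),\\
&(2,0)\to(1,0)\to(1,1)\to(2,1),\\
&(-2,2)\to(-2,1)\to(-2,0)\to(-2,-1).
\end{aligned}$$
Edges without an arrow are *idle*. Let $d_p$ be the number of arrows leaving $p$ minus the number entering. The construction has three properties.

- **(F1)** Every edge not contained in a single terrace carries an arrow along which $u^\circ$ drops by at least $1$.
- **(F2)** We have $d_p>0$ at high pixels and $d_p<0$ at low pixels. At terrace pixels $d_p=0$, except that $d_{p^*}=-2$.
- **(F3)** Every terrace pixel meets an even number of idle edges.

For (F2), note that flipped pixels are strict local extrema of $u^\circ$, and that any other background pixel has at most one neighbor of its own kind.

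Since $|\tau|=\tau+2(-\tau)_+$, every image satisfies
$$\operatorname{TV}(u)=\langle d,u\rangle+\Pi(u),\qquad
\Pi(u):=\sum_{pp'\text{ idle}}|u_p-u_{p'}|+2\sum_{p\to p'}(u_{p'}-u_p)_+ . \tag{2.1}$$
Let $\Pi_x(u)$ be the contribution of the edges inside the terrace of $x$. A *walk* is a path inside one terrace that follows arrows forwards and idle edges in either direction.

**Lemma 2.2 (rigidity).** *Each terrace has a* core*, any pixel of which can be reached from any other by a walk. The core contains $Q$ and $p^*$ if they belong to the terrace. It also contains the terrace's pixels in marked windows, except that the pixel $(0,0)$ of a junction need only be reachable from the core. Whenever a walk in the terrace of $x$ leads from $p$ to $p'$,*
$$u_{p'}-u_p\le\tfrac12\Pi_x(u). \tag{2.2}$$

*Proof.* In a straight cell the two transverse edges are idle, and the checkerboard makes the two longitudinal arrows point in opposite directions. Its four pixels are therefore mutually reachable. Edges between consecutive cells are idle. In a bend or branch cell, the pixel pairs facing two perpendicular strips share a pixel. Hence all straight cells of a terrace lie in one class of mutually reachable pixels, which we take as the core.

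Idle edges join the core to $Q$, to the marked pixels of a link, and to the pixels $(-1,0),(-1,1),(0,1)$ of a junction. The remaining pixel of a junction is reached along $(0,-3),(0,-2),(0,-1),(0,0)$.

For $u_p\le\tau<u_{p'}$, the walk leaves the set of pixels of the terrace where $u\le\tau$. If it leaves along an arrow, that edge has weight $2$ in (2.1). If it leaves along an idle edge, then by (F3) at least two idle edges leave the set. Integrating over $\tau$ gives (2.2). ∎

We allow perturbed data $y=y^\circ+\xi$. Put $\mu:=\sum d_p(u^\circ_p+\xi_p)$, summed over the background. For an assignment $x$ of the variables, the *flat image* $u[x]$ equals $u^\circ+\xi$ on the background. On each terrace it equals $u^\circ$ plus the value of the variable.

**Lemma 2.3.** *Let $y=y^\circ+\xi$.*

*(i) Every feasible image satisfies*
$$\operatorname{TV}(u)\ge\mu+\Pi(u)-2u_{p^*}, \tag{2.3}$$
*where the last term is absent if there is no load.*

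*(ii) If $\|x\|_\infty+\|\xi\|_\infty\le\kappa$, then $\Pi(u[x])=0$ and $u[x]$ gives equality in (2.3).*

*(iii) If $u-u^\circ-\xi$ vanishes on the background and has modulus at most $\kappa$ elsewhere, then $u$ satisfies all unmarked constraints.*

*Proof.* The single-pixel constraints give $u_p\ge u_p^\circ+\xi_p$ at high pixels and the reverse inequality at low pixels. So (i) follows from (2.1) and (F2). Statement (ii) follows from (F1) and $\kappa\le1/4$. For (iii), write $u-y=w+(u-u^\circ-\xi)$ and use Lemma 2.1 with $s^2\kappa\le1$. ∎

### 2.3 The universality theorem

**Theorem 2.4 (universality).** *Let $r\ge2$ and $q=16r^2$. For every nonempty polytope (1.1) there are an image $y$ of side $O(m(\ell+\log m))$, with integer values in $[0,60r^2]$, and pixels $p_1,\dots,p_m$ such that*
$$\{(u_{p_1}-24r^2,\dots,u_{p_m}-24r^2)\mid u\in S(y)\}=P .$$
*The image is computable in logarithmic space.*

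*Proof.* Apply Proposition 1.5 with $\gamma=\kappa/4$. Consider the image $y^\circ$ of this network, with $q=4$, $\xi=0$ and no load.

Let $x$ solve the network. By construction, the marked constraints at $u[x]$ are the constraints of the network. By Lemma 2.3, $u[x]$ is feasible and attains the lower bound $\mu$. It is therefore a solution, and the optimal value is $\mu$.

Conversely, let $u\in S(y^\circ)$. Then (2.3) gives $\Pi(u)=0$. By Lemma 2.2, $u-u^\circ$ is constant on each core. Call these constants $x$. The marked windows show that $x$ satisfies all bounds and links. At a junction, $u-u^\circ$ is at most $c$ at the pixel $(0,0)$, and its sum over the marked window is nonnegative. Hence $2a+t+c\ge0$, and $x$ solves the network.

Choose $p_j$ in the core of $z_j$. The values of the solutions at these pixels then form exactly $\gamma P$. Finally put $y=(y^\circ+6)/\gamma$ and rescale $q$ accordingly. Every step copies fixed tiles according to the bits of $(B,\beta)$, which can be done in logarithmic space. ∎

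For $r=2$ the gray values lie in $\{0,\dots,240\}$. A dense $m\times m$ system with $O(\log m)$-bit coefficients needs only $O(m^2\log^2m)$ pixels, and the reduction preserves accuracy.

**Corollary 2.5 (hardness at fixed accuracy).** *For the images of Theorem 2.4, it is P-hard to compute $\hat u$ with $\operatorname{dist}(\hat u,S(y))\le\sqrt n/4$, that is, with root mean square error a quarter of a gray level.*

*Proof.* We use the usual encoding of the circuit value problem [8, 12]. Fix the inputs and write a NOT gate as $z=1-z'$. Write an AND gate as $z\le z'$, $z\le z''$, $z\ge z'+z''-1$. With slack variables this is a polytope (1.1) consisting of one point.

In Proposition 1.3 the column of the output variable ends on the outer face. Attach a rectangle there with $|Q|\ge n/2$. Every solution equals $24r^2$ plus the output bit on $Q$. The mean of $\hat u$ over $Q$ differs from this by at most $\sqrt2/4<1/2$. ∎

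**Remark 2.6 (values versus solutions).** The optimal value per pixel is easy to approximate. For $r=2$, impose $u=y$ on every $K$th row and column. The $2\times2$ constraints meeting these lines then follow from the single-pixel constraints, so the problem splits into blocks of side at most $K$. The optimal value increases by at most $8qn/K$.

## 3. Error Bounds and the Rate of ADMM/Douglas–Rachford

We use the splitting of [2] with the identity as imaging operator, and assume that both subproblems are solved exactly.

> **Algorithm 3.1 (ADMM).**
> **Initialization.** Choose $\eta>0$ and set $v^0=y$, $b^0=0$.
> **General step** ($k=0,1,\dots$):
> $$u^{k+1}=\operatorname{prox}_{J/\eta}(v^k-b^k/\eta),\quad v^{k+1}=\operatorname{prox}_{H/\eta}(u^{k+1}+b^k/\eta),\quad b^{k+1}=b^k+\eta(u^{k+1}-v^{k+1}).$$

From now on $x^k:=v^k+b^k/\eta$. Then $v^k=\operatorname{prox}_{H/\eta}x^k$ and $x^{k+1}=Tx^k$, where
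$$T:=\operatorname{Id}-\operatorname{prox}_{H/\eta}+\operatorname{prox}_{J/\eta}\circ(2\operatorname{prox}_{H/\eta}-\operatorname{Id})$$
is the Douglas–Rachford operator. We use the following standard facts [9, 3]. The operator $T$ is firmly nonexpansive, and $2\operatorname{prox}_{H/\eta}-\operatorname{Id}$ is nonexpansive. The map $\operatorname{prox}_{H/\eta}$ sends $\operatorname{Fix}T$ to minimizers of $J+H$. The steps $\|x^{k+1}-x^k\|$ are nonincreasing and at most $\operatorname{dist}(x^0,\operatorname{Fix}T)/\sqrt{k+1}$.

### 3.1 The local rate

Both lower bounds use the following *chain*, in the units $q=4$ of Section 2:
$$t_0\le\tfrac34\kappa,\qquad 2a_j+t_{j-1}+c_j\ge0,\quad c_j\le0,\quad a_j+t_j\le0\qquad(1\le j\le L). \tag{3.1}$$
It implies $t_j\le t_{j-1}/2$. Lay out its stages back and forth along the top of the image, and fill the rest, up to a margin, with a rectangle attached to $t_0$. This is possible when $L$ is at most a small multiple of $n$, and then
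$$n-|Q|=O(L+N). \tag{3.2}$$
As in Theorem 2.4, we pass to integer gray values by adding $6$ and dividing by $\gamma=\kappa/4$. This changes $\eta$ by a constant factor and does not affect $\rho$.

**Theorem 3.2 (local rate).** *Let $r\ge2$ and $q=16r^2$. There is $c>0$ such that for all large $N$ some image $y$ with integer values in $[0,60r^2]$ has the following property. For every $\eta>0$ and $\rho\in[4n,\infty]$, there is $\bar x\in\operatorname{Fix}T$ each neighborhood of which contains a point $x\notin\operatorname{Fix}T$ with*
$$\|x-Tx\|\le2^{-cn}\operatorname{dist}(x,\operatorname{Fix}T).$$
*In particular, every constant of metric subregularity of $\operatorname{Id}-T$ at $\bar x$ is at least $2^{cn}$, and halving the distance from $x$ to $\operatorname{Fix}T$ takes at least $2^{cn-1}$ iterations.*

*Proof.* Take $L$ proportional to $n$. Add the bound $t_L\ge0$ to (3.1), and use the image $y^\circ$ without a load. As in the proof of Theorem 2.4, $u^\circ$ is a solution and every solution determines a solution of the network. In particular $t_0\ge0$, so every solution satisfies $u\ge u^\circ$ on $Q$.

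For small $t\le0$, let $u[t]$ be the flat image with $t_j=2^{-j}t$, $a_j=-t_j$ and $c_j=0$. It violates only the last bound, by $\varepsilon:=2^{-L}|t|$. Raising the marked pixel of that bound by $\varepsilon$ gives an image $v$, which is feasible by Lemma 2.3(iii).

By (2.1), $d\in\partial J(u[t])$. By (F2), $-d$ is normal to the feasible set at $v$, so $-d\in\partial H(v)$ by Lemma 1.1. For $x:=v-d/\eta$ we therefore have $\operatorname{prox}_{H/\eta}x=v$ and
$$\|Tx-x\|=\|\operatorname{prox}_{J/\eta}(v+d/\eta)-v\|\le2\varepsilon,$$
because $\operatorname{prox}_{J/\eta}(u[t]+d/\eta)=u[t]$. On the other hand,
$$\operatorname{dist}(x,\operatorname{Fix}T)\ge\operatorname{dist}(v,S(y^\circ))\ge|t|.$$
As $t\to0$, the point $x$ tends to the fixed point $\bar x=u^\circ-d/\eta$. The last assertion follows because the steps are nonincreasing. ∎

### 3.2 Iterates started at the data

The next result uses neither a special starting point nor finely tuned data.

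**Theorem 3.3 (robust exponential lower bound).** *Let $r\ge2$, $q=16r^2$ and $\eta_0>0$. There is $c>0$ such that for all large $N$ some image $u^\dagger$ with integer values in $[0,60r^2]$ has the following properties, for every $y$ with $\|y-u^\dagger\|_\infty\le2/5$.*

*(i) There is a feasible image $\tilde u$ whose objective value is within $2^{-cn}$ of the optimum and for which $\operatorname{dist}(\tilde u,S(y))\ge2\sqrt n$.*

*(ii) For every $\eta\ge\eta_0$ and $\rho\in[4n,\infty]$, Algorithm 3.1 satisfies*
$$\operatorname{dist}(u^k,S(y))\ge2\sqrt n\quad\text{and}\quad\operatorname{dist}(v^k,S(y))\ge2\sqrt n\qquad(1\le k\le2^{cn}).$$

*Proof.* Let $y^\circ$ be the image of (3.1) with a load on $t_L$. We work with $q=4$ and $\nu:=\kappa/10$. In these units $y=y^\circ+\xi$ with $\|\xi\|_\infty\le\nu$, the required distance is $5\nu\sqrt n$, and still $\eta\ge\eta_0$.

*Step 1: a lower bound for the objective.* Let $u$ be feasible, and assign to each variable the minimum of $u-u^\circ$ over its core. Let $\xi'_j,\xi''_j,\xi'''_j$ be the sums of $\xi$ over the marked windows of the $j$th junction, of the bound on $c_j$, and of the $j$th link. The marked constraints and (2.2) give
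$$2a_j+t_{j-1}+c_j+\Pi_{a_j}+\Pi_{t_{j-1}}+\Pi_{c_j}\ge\xi'_j,\qquad c_j\le\xi''_j,\qquad 2a_j+2t_j\le\xi'''_j. \tag{3.3}$$
Put $\theta_j:=\xi''_j+\xi'''_j-\xi'_j$, so that $|\theta_j|\le9\nu$. Then
$$2t_j\le t_{j-1}+\theta_j+\Pi_{a_j}+\Pi_{t_{j-1}}+\Pi_{c_j}.$$
Multiply by $2^{j-L}\le1$ and sum over $j$. By (2.2) we also have $2(u_{p^*}-u^\circ_{p^*})\le2t_L+\Pi_{t_L}$. Hence
$$2(u_{p^*}-u^\circ_{p^*})\le2^{1-L}t_0+\sum_j2^{j-L}\theta_j+\Pi(u).$$
Inserting this in (2.3) yields
$$\operatorname{TV}(u)\ge\mu'-\varepsilon t_0,\qquad\varepsilon:=2^{1-L}, \tag{3.4}$$
with $\mu'$ independent of $u$. The marked pixel $p$ of the first bound gives $t_0\le\bar t:=\frac34\kappa+\xi_p$, and $6.5\nu\le\bar t\le8.5\nu$.

*Step 2: a long segment of almost optimal images.* For $0\le t\le\bar t$, let $u[t]$ be the flat image with $t_0=t$ and with equality in (3.3), the $\Pi$ terms being omitted. By induction $|t_j|\le9\nu$, $|a_j|\le7\nu$ and $|c_j|\le\nu$. By Lemma 2.3, $u[t]$ is feasible and gives equality in (3.4).

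Thus $u[\bar t]$ is optimal, and every solution has $t_0=\bar t$. This means that $u\ge u^\circ+\bar t$ on all of $Q$. The image $\tilde u:=u[0]$ equals $u^\circ$ on $Q$, so
$$\operatorname{dist}(\tilde u,S(y))\ge\bar t\sqrt{|Q|}, \tag{3.5}$$
while its objective value exceeds the optimum by $\varepsilon\bar t$.

*Step 3: an almost fixed point near the start.* Fix $p_0\in Q$. Since $t_0\le u_{p_0}-u^\circ_{p_0}$, (3.4) shows that $\tilde u$ minimizes $\operatorname{TV}(u)+\varepsilon u_{p_0}$ over the feasible set. Hence there is a normal vector $b$ at $\tilde u$ with $-b-\varepsilon e_{p_0}\in\partial J(\tilde u)$.

We have $\|b\|_\infty\le5$ and $\|b\|_1\le4n$, so $b\in\partial H(\tilde u)$. No window meeting $Q$ is active at $\tilde u$, so $b$ vanishes on $Q$. The point $\tilde x:=\tilde u+b/\eta$ therefore satisfies $\operatorname{prox}_{H/\eta}\tilde x=\tilde u$ and
$$\|T\tilde x-\tilde x\|\le\varepsilon/\eta,\qquad
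\|x^0-\tilde x\|\le\|\xi\|+(4+5/\eta)\sqrt{n-|Q|}.$$
Nonexpansiveness gives $\|x^k-\tilde x\|\le\|x^0-\tilde x\|+k\varepsilon/\eta$. The same bound holds for $\|v^k-\tilde u\|$, and for $\|u^k-\tilde u\|\le\|x^{k-1}-\tilde x\|+\varepsilon/\eta$. By (3.5), for $k\le2^L$ both iterates have distance at least
$$\bar t\sqrt{|Q|}-\|\xi\|-(4+5/\eta_0)\sqrt{n-|Q|}-2/\eta_0 \tag{3.6}$$
from $S(y)$.

Now $\|\xi\|\le\nu\sqrt n$ and $\bar t\ge6.5\nu$. Choose $L=\lfloor2cn\rfloor$ with $c$ small. By (3.2), the quantity (3.6) exceeds $5\nu\sqrt n$ for large $N$. This proves both statements. ∎

The steps of the iteration are $O(\sqrt{n/k})$. Any a posteriori estimate of the form "distance $\le C\cdot$ step" that is valid along these runs must therefore have $C\ge2^{\Omega(n)}$.

The exponential order is sharp, and the second scale is responsible for it.

**Proposition 3.4 (upper bounds).** *Fix $\eta$, an integer $q\ge1$ and a bounded range of integer gray values, and let $\rho=\infty$. Then*
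$$\operatorname{dist}(v^k,S(y))=O\big(\Delta^2n^{3/2}/\sqrt k\big),$$
*where $\Delta=1$ for $r=1$ and $\Delta=2^{O(n)}$ for $r\ge2$. A root mean square error of one gray level is thus reached after $O(n^2)$ and $2^{O(n)}$ iterations, respectively.*

*Proof.* Write $(\mathcal P)$ as the minimization of $\sum\tau_{pp'}$ over feasible $v$ and $|v_p-v_{p'}|\le\tau_{pp'}\le K$, where $K$ is a large fixed integer. By Cramer's rule and Hadamard's inequality, the coordinates of each vertex have a common denominator at most $\Delta=2^{O(n)}$. For $r=1$ the vertices are integral, since all pixels sharing a nonintegral value could be moved up or down together.

Nonoptimal vertices therefore have objective gap at least $\Delta^{-2}$. Writing a feasible point as a convex combination of vertices gives, for $\bar u\in S(y)$,
$$\operatorname{dist}(v,S(y))=O(\Delta^2\sqrt n)\,(J(v)-J(\bar u)).$$

Subgradients of $J$ have norm $O(\sqrt n)$, and hence so do the fixed points of $T$ and all iterates. Thus $h:=u^{k+1}-v^k=x^{k+1}-x^k$ has norm $O(\sqrt{n/k})$. Since $-b^k-\eta h\in\partial J(u^{k+1})$ and $b^k$ is normal to the feasible set at $v^k$,
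$$J(u^{k+1})-J(\bar u)\le-\langle b^k,h\rangle-\eta\langle h,u^{k+1}-\bar u\rangle=O(n/\sqrt k).$$
As $J$ is $4\sqrt n$-Lipschitz, the same estimate holds for $J(v^k)$. ∎

## 4. Application: statistical imaging with windows of side one and two

We specialize to $r=2$, the window system used for the microscopy data in [2].

### 4.1 Prox-evaluation

Let $C$ be the feasible set for $y=0$. For $\rho=\infty$, the second step of Algorithm 3.1 is a translated projection onto $C$. With the regularizer $J=\|\cdot\|^2$, the solution of $(\mathcal P)$ is itself $y+P_C(-y)$. The difficulty is therefore present even without total variation.

**Theorem 4.1 (universality of the proximal step).** *Let $r=2$ and $q=3$. From a possibly empty polytope (1.1) one can compute in logarithmic space a rational image $x$ of side $O(m(\ell+\log m))$, with entries of $O(n)$ bits, such that one pixel of $P_Cx$ decides whether $P=\emptyset$. If $P\ne\emptyset$, then $m+1$ pixels of $P_Cx$ yield a point of $P$ in $O(m)$ arithmetic operations.*

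*Proof.* We first express the network of Proposition 1.3 by a nonnegative array $t$ with prescribed zeros, subject to
$$t_{i,j}-t_{i,j+1}-t_{i+1,j}+t_{i+1,j+1}=0 \tag{4.1}$$
on prescribed unit squares. Draw each tree with wires one entry wide in a background of zeros. Use the patterns
$$\begin{matrix}0&z&0&0&0\\0&z&z&z&z\\0&z&z&z&0\\0&0&0&z&0\end{matrix}
\qquad\text{and}\qquad
\begin{matrix}0&z''&0\\z'&z&z\\0&0&0\end{matrix}$$
for a branch point and for an equation $z=z'+z''$.

Impose (4.1) on every square consisting of two adjacent entries of one variable and two zeros, and on every square consisting of four entries of one variable. Impose it also on the upper left square of the second pattern, where it reads $z=z'+z''$. Squares of the first kind propagate a value along straight wires and around bends. At a branch point, squares of the first two kinds together make all entries equal. The array system is thus equivalent to the network.

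Next take the image grid with indices $0,\dots,2M$, where the array has indices $0,\dots,M$. Let $\bar v=3$ at pixels with both coordinates even, and $\bar v=1$ elsewhere. The tangent cone of $C$ at $\bar v$ is
$$\Big\{h\ \Big|\ h_{2i,2j}\le0,\ \ \sum_Wh\le0\text{ for all }W\text{ of side }2\Big\}.$$
Put $t_{i,j}:=-h_{2i,2j}$. A unit square of the array corresponds to a $3\times3$ block of pixels. The alternating sum of the four window sums in that block is the negative of the left side of (4.1).

Let $F$ be the face of the tangent cone on which $h_{2i,2j}=0$ at prescribed zeros and all four window sums vanish at prescribed squares. Each $h\in F$ yields a solution $t$ of the array system.

Every solution $t$ arises in this way. On the first row and column, prescribe $h$ to be $-t$ at even positions and $0$ at odd ones. In each block, set three window sums to zero and choose the fourth nonpositive so that the alternating sum has the required value. This is possible because both signs occur in that sum. These data determine $h\in F$ recursively, and $h_{2i,2j}=-t_{i,j}$ by induction.

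Let $p_0,\dots,p_m$ be pixels representing $z_0,\dots,z_m$, and put $h:=P_F(-e_{p_0})$. Then $-h_{p_0}=\|h\|^2$, and this is positive exactly when $P\neq\emptyset$. In that case $(h_{p_j}/h_{p_0})_{j=1}^m\in P$.

Let $g_i$ be the $0/1$ normals of the constraints active at $\bar v$, and let $g$ be the sum of those defining $F$. Optimality of $h$ gives $-e_{p_0}-h=\sum\lambda_ig_i$, where $\lambda_i\langle g_i,h\rangle=0$ and $\lambda_i\ge0$ for constraints not defining $F$. Once the active set at $h$ is fixed, the optimality conditions form a linear system in $O(n)$ unknowns with $O(1)$ coefficients $\pm1$ per row. We may therefore take $\|\lambda\|_\infty\le2^{O(n)}$.

For $\varepsilon=2^{-Kn}$ with a large absolute integer $K$, the point $\bar v+\varepsilon h$ lies in $C$, and $g+\varepsilon\sum\lambda_ig_i$ is normal to $C$ there. Consequently
$$P_C(\bar v+g-\varepsilon e_{p_0})=\bar v+\varepsilon h .\qquad∎$$

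### 4.2 Noisy data

The threshold $q$ is meant to dominate the largest noise statistic, which is asymptotic to $\sigma\sqrt{2\log n}$. Slow convergence persists for every fixed factor above this level up to two.

**Theorem 4.2 (Gaussian noise).** *Let $r=2$, $\eta_0>0$, $0<\delta\le1$ and $q=(1+\delta)\sigma\sqrt{2\log n}$. There are an absolute constant $c>0$ and images $u^\dagger$ with $\|u^\dagger\|_\infty=O(q)$ such that the following holds. Let $y=u^\dagger+\xi$ with independent $\xi_p\sim\mathcal N(0,\sigma^2)$. With probability tending to one as $n\to\infty$, for all $\eta\ge\eta_0/q$ and $\rho\in[4n,\infty]$,*
$$\operatorname{dist}(u^k,S(y))\ge\frac{\delta q}{100}\sqrt n\qquad(1\le k\le2^{n^c}).$$

*Proof.* Rescale to $q=4$, so that $\sigma^2\le8/\log n$. Use the image of Theorem 3.3 with three changes. Multiply $u^\circ$ by $10$, replace the first bound by $t_0\le\delta/10$, and take $L=\lceil n^c\rceil$ with $c=10^{-5}$. Place the chain next to the rectangle, so that all strips together contain $O(L)$ pixels.

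With probability tending to one, the following events occur.

1. Every normalized window sum of $\xi$ has modulus at most $4-\delta$. Indeed, there are at most $2n$ windows, and $4/(1+\delta)\le4-2\delta$.
2. We have $|\xi_p|\le\nu=1/40$ on all windows meeting a strip. The failure probability is $O(Ln^{-1/25600})$.
3. We have $\|\xi\|=o(\sqrt n)$, and $|\xi_p|\le\delta/20$ at the marked pixel of the first bound. Thus $\delta/20\le\bar t\le3\delta/20$.

We check that Step 2 of the proof of Theorem 3.3 remains valid. The drops in (F1) are now at least $10$, so $\Pi(u[t])=0$ by the first event. Windows meeting a strip are treated as before, by the second event. Windows inside the rectangle are inactive because $2\bar t+4-\delta<4$.

Any other window meeting the rectangle contains either two terrace pixels and background residuals summing to $0$, or one terrace pixel and background residuals summing to $\pm4$. Its constraint follows from the single-pixel constraints. Windows in the background have the residual $w$ whatever the noise.

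Steps 1 and 3 are unchanged, with $\eta_0/4$ in place of $\eta_0$. Since $n-|Q|=O(\sqrt n)$, the quantity (3.6) is at least $(\delta/20-o(1))\sqrt n$. For large $n$ this exceeds $\delta q\sqrt n/100$. ∎

## 5. Concluding remarks

Polyhedrality guarantees linear convergence of ADMM for these models, but it cannot by itself supply useful error bounds for them. With one scale the distance to the solution is controlled polynomially. With two scales the model contains all of linear programming, and the worst-case constants are exponential in the number of pixels. The estimates in [2] assume explicitly that the iterates have reached the region where the observed rate is the true one. Theorems 3.3 and 4.2 show that neither small steps nor noisy data justify that assumption.

Our images are designed for the purpose, their solution sets need not be singletons, and the constants have not been optimized. We make no claim about typical photographs or micrographs. The proofs do not cover isotropic total variation or windows whose side grows with the image. Polynomial error bounds for the present model will require a restriction on the true image or a modification of the estimator.

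## Appendix

*Proof of Lemma 2.1.* Write $w=w^0+w^1$, where $w^0$ is the pattern before modification.

In each cell, $w^0$ has zero row and column sums. A cell therefore contributes to $\sum_Ww^0$ only if it meets $W$ in a single pixel, necessarily a corner of $W$. For odd $s$ there is one such corner. For even $s$ there are none or four, two of each parity. Thus $|\sum_Ww^0|\le4$ for odd $s$ and $|\sum_Ww^0|\le8$ for even $s$. For $s=2$ the bound is $4$, because diagonally adjacent terrace cells always have a common terrace neighbor. Since $w^0=0$ on terraces, this settles all windows containing no modified pixel.

A window meets at most one modification. A flip changes $w$ by $\pm8$. From the displayed arrays, the sum of $w^1$ over any rectangle meeting only one modification has modulus at most $13$; the extreme case is a whole junction. This settles $s=5$, where $4+13\le19$, and $s\ge6$, where $8+13\le23$.

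On a window in the background, $|\sum w^1|\le8$, while $|\sum w^0|$ is $0$ for even $s$ and $4$ for odd $s$. This gives the bound $4s$ for $s\ge2$, and the case $s=1$ is immediate.

There remain the unmarked windows of side at most $4$ that contain a terrace pixel and a modified pixel. Continue the displayed arrays by the checkerboard and the straight strips. Direct addition gives the following upper bounds for $|\sum_Ww|$.

| | $s=1$ | $s=2$ | $s=3$ | $s=4$ |
|---|---|---|---|---|
| bound | – | $17/4$ | $33/4$ | $17/4$ |
| link | $3$ | $7$ | $11$ | $9$ |
| junction | $2$ | $7$ | $11$ | $13$ |
| load | $1$ | $7$ | $11$ | $7$ |

Every entry is at most $4s-1$. ∎

## References

[1] I. Anagnostides and T. Sandholm, Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis, arXiv:2410.21636 (2024).

[2] T. Aspelmeier, C. Charitha and D. R. Luke, Local linear convergence of the ADMM/Douglas–Rachford algorithms without strong convexity and application to statistical imaging, *SIAM J. Imaging Sci.* 9 (2016).

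[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.

[4] A. Chambolle and J. Darbon, On total variation minimization and surface evolution using parametric maximum flows, *Int. J. Comput. Vis.* 84 (2009).

[5] J. A. De Loera and S. Onn, All linear and integer programs are slim 3-way transportation programs, *SIAM J. Optim.* 17 (2006).

[6] L. Ding, H. Lu and J. Yang, On the local linear convergence of operator splitting methods for conic programming, arXiv:2608.16054 (2026).

[7] M. G. Dobbins, L. Kleist, T. Miltzow and P. Rzążewski, Completeness for the complexity class $\forall\exists\mathbb R$ and area-universality, *Discrete Comput. Geom.* 70 (2023).

[8] D. Dobkin, R. J. Lipton and S. Reiss, Linear programming is log-space hard for P, *Inform. Process. Lett.* 8 (1979).

[9] J. Eckstein and D. P. Bertsekas, On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators, *Math. Program.* 55 (1992).

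[10] K. Frick, P. Marnitz and A. Munk, Statistical multiresolution Dantzig estimation in imaging: fundamental concepts and algorithmic framework, *Electron. J. Stat.* 6 (2012).

[11] K. Frick, P. Marnitz and A. Munk, Statistical multiresolution estimation for variational imaging: with an application in Poisson-biophotonics, *J. Math. Imaging Vision* 46 (2013).

[12] R. Greenlaw, H. J. Hoover and W. L. Ruzzo, *Limits to Parallel Computation*, Oxford University Press, 1995.

[13] O. Hinder, Worst-case analysis of restarted primal-dual hybrid gradient on totally unimodular linear programs, *Oper. Res. Lett.* 57 (2024).

[14] D. S. Hochbaum, An efficient algorithm for image segmentation, Markov random fields and related problems, *J. ACM* 48 (2001).

[15] A. Itai, Two-commodity flow, *J. ACM* 25 (1978).

[16] S. Kang and H. Yang, Afterimage slow regions in first-order methods for linear conic programming, arXiv:2609.09449 (2026).

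[17] R. Kyng and P. Zhang, Hardness results for structured linear systems, *Proc. FOCS* (2017).

[18] J. Liang, J. Fadili and G. Peyré, Local convergence properties of Douglas–Rachford and alternating direction method of multipliers, *J. Optim. Theory Appl.* 172 (2017).

[19] P. L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.* 16 (1979).

[20] D. Průša and T. Werner, Universality of the local marginal polytope, *IEEE Trans. Pattern Anal. Mach. Intell.* 37 (2015).

[21] Z. Xiong, High-probability polynomial-time complexity of restarted PDHG for linear programming, arXiv:2501.00728 (2025).

[22] W. H. Yang and D. Han, Linear convergence of the alternating direction method of multipliers for a class of convex optimization problems, *SIAM J. Numer. Anal.* 54 (2016).
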